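# Optimal Static Fee Menus for Blockchain Storage under Unknown User Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fee and Waiting Tax (FWT) mechanism of Liu, Fang, Cheung, Cai, and Huang covers all miners' storage costs and reaches the social optimum with two fee choices. Its parameters, however, are computed from the users' utilities. We determine how much of this guarantee survives when the designer knows only an upper bound on the utilities. We consider Poisson blocks of any size $B$ and price-taking users with a common, known impatience level. For every target of the form "$\alpha$ times the optimal welfare, minus $\varepsilon$", we find the exact minimum number of fixed charges that guarantees it. The lower bound allows waiting taxes, and even inclusion rules that know the utilities. It is matched, in every equilibrium, by a menu that has no tax, serves the highest fee first, and covers the storage cost with every fee. For $B=1$ and a fixed utility bound, the smallest worst-case welfare loss with $K$ choices is $\Theta(4^{-K})$, and we find the corresponding exponent for every $B$. Under highest-fee-first selection, both bounds extend to the mixed equilibria of the game with $N$ users, with an error that vanishes as $N$ grows.

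## Nomenclature

| Symbol | Meaning |
|---|---|
| $B$, $\mu$ | Transactions per block, block rate |
| $M$, $C_s$, $\bar s$ | Number of miners, storage cost per byte, mean transaction size |
| $\gamma$ | Users' impatience level |
| $v_n$, $V$ | User $n$'s net utility, its known upper bound |
| $p_k$, $d_k$, $x_k$ | Net charge, excess wait, and rate of choice $k$ |
| $X_k$, $x$ | Cumulative rate $x_k+\dots+x_K$, total rate $X_1$ |
| $sw$, $sw^*$ | Social welfare, its optimum |

## I. Introduction

A blockchain transaction is stored by all miners. It is admitted by one miner, who compares its fee only with his own storage cost. Liu *et al.* [1] showed that miners therefore accept fees far below the total cost of storage. They also considered a second externality, the delay that each transaction causes for other users. Their FWT mechanism corrects both, using two fee-per-byte choices and a tax that users pay to one another.

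Since FWT attains the social optimum, the room for improvement lies in what it needs to know. Its optimal fees and taxes [1, Theorem 3] depend on the users' utilities, which a protocol designer rarely observes. At the other extreme, Hassin [2] showed that a continuum of priority bids regulates a queue optimally without this knowledge. The range between two choices and a continuum raises two questions:

- (i) *How close to the social optimum can a mechanism with $K$ fixed charges come when utilities are unknown?*
- (ii) *Do waiting taxes or better ways of filling blocks help, and does covering the storage cost hurt?*

We answer both for price-taking users who share a known impatience level and whose utilities have a known upper bound. Our contributions are the following.

- *An exact lower bound:* Guaranteeing $sw\ge\alpha\,sw^*-\varepsilon$ requires at least $K^*$ choices, where $K^*$ is the orbit length of an explicit one-dimensional map. The bound holds for the best equilibrium, with fixed taxes of either sign, and under any inclusion rule that treats identical users alike.
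- *A matching menu:* The points of that orbit form a menu that meets the target in every equilibrium of every population. It needs no tax, and each of its fees covers all miners' storage costs. This holds for every block size, whereas [1] treats $B=1$.
- *Exponential convergence:* For fixed $B$ and a fixed utility bound, the optimal worst-case loss with $K$ choices is $\Theta\big((1+1/B)^{-(1+1/B)K}\big)$. We also estimate $K^*$ up to constants that do not depend on $B$.
- *Robustness:* For $B=1$, a prior with bounded density does not let an FWT mechanism beat the rate $4^{-K}$. For every $B$, our bounds on FWT mechanisms persist asymptotically when finitely many users account for their own effect on delays.

Section II discusses earlier work, and Section III sets up the model. Sections IV–VI solve its three stages backwards. Section VII gives a numerical illustration, and Section VIII concludes. All proofs are in the Appendix.

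## II. Literature Review

Two lines of work are relevant: fee design in blockchains, and priority pricing in queues and auctions.

### A. Fee Design in Blockchains

Our model comes from Liu *et al.* [1], where utilities are known to the designer. Huberman *et al.* [3] analyzed unrestricted bidding in a bulk-service priority queue, and we use their waiting-time formula. Seo and Kim [4] extended that analysis to general block times. Kiayias *et al.* [5] proposed tiers with reserved space and deliberate delays. Their prices adapt to traffic, as does the EIP-1559 base fee [6]. Our lower bound allows reserved space and delays, but it concerns charges that stay fixed.

### B. Priority Pricing with Few Choices

Edelson and Hildebrand [7] observed that identical customers of an unobservable queue keep no surplus, so that welfare equals revenue. Our lower bound starts from this identity. The closest positive result is Hassin's [2], which uses a continuum of bids. Haviv and Oz [8] reached the optimum for identical customers by assigning them personal random priorities. Haviv and Winter [9] used random prices for two classes to maximize revenue.

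With $K$ priority classes or bids, Wilson [10] and Blumrosen *et al.* [11] obtained losses of order $1/K^2$. Their task is to rank heterogeneous agents. With equal impatience, the task is instead to control the total load, and we show that this can be done exponentially well. To our knowledge, neither the exact minimax menu nor this rate was known.

## III. System Model

### A. Blockchain Operation

Blocks arrive as a Poisson process of rate $\mu$, and each holds at most $B\ge1$ transactions. An included transaction costs the miners $M\bar sC_s$ in expectation. It gives its user $n$ a utility $R_n\le R_{\max}$. Waiting costs $\gamma$ per unit time. As in [1], a transaction that is never included waits forever.

We measure time in units of $1/\mu$ and money in units of $\gamma/\mu$. Users form a continuum of mass $B$, and each generates Poisson transactions at a rate of at most one. This is the limit of $N$ users with rate cap $B\mu/N$, which is the cap of [1] when $B=1$. Section VI-D returns to finite $N$.

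### B. Mechanisms with $K$ Choices

**Definition 1 (Mechanisms).** A *$K$-choice mechanism* has three parts:

1. Fee-per-byte choices $\rho_1<\dots<\rho_K$.
2. Per-transaction taxes $q_1,\dots,q_K\in\mathbb R$, paid to the other users.
3. An inclusion rule that fills the blocks.

Fees and taxes cannot depend on the traffic or on the numerical utilities. Taxes may depend on type labels, such as $H$ and $L$ in [1], and on the number of users with each label. The inclusion rule may depend on the transaction pool and even on the utilities. It must offer identical users the same expected wait at each choice.

An *FWT mechanism* has $q_1=\dots=q_K$ and serves the highest fee-per-byte first. A *fee menu* is an FWT mechanism without tax.

Define the net utility and the net charge by

$$v_n=\frac\mu\gamma(R_n-M\bar sC_s)-1,\qquad p_k=\frac\mu\gamma(\bar s\rho_k+q_k-M\bar sC_s).\tag{1}$$

Let $V>0$ be the net utility corresponding to $R_{\max}$. Let $d_k$ be the expected wait at choice $k$ minus one block interval. A transaction at choice $k$ then gives user $n$ the surplus $v_n-p_k-d_k$.

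A *population* is any measurable assignment of net utilities $v_n\le V$. It is *single-type* if all users have label $H$ and the same net utility $v$. Our lower bounds use only single-type populations, and our construction has no tax. Charges therefore need no type index.

### C. Three-Stage Game

In Stage I, the designer picks a mechanism, knowing every parameter except the population's utilities. In Stage II, each user picks rates $\lambda_{nk}\ge0$ with $|\lambda_n|=\sum_k\lambda_{nk}\le1$. In Stage III, blocks are filled.

At an *equilibrium*, each user maximizes $\sum_k\lambda_{nk}(v_n-p_k-d_k)$, taking the waits as given. We use the convention $0\cdot\infty=0$. Write $x_k=\int\lambda_{nk}\,dn$. Fees and taxes are transfers, so

$$sw=\int v_n|\lambda_n|\,dn-\sum_kx_kd_k.\tag{2}$$

The benchmark $sw^*$ is the supremum of (2) over all rates and inclusion rules.

**Definition 2 (Efficiency).** Let $0<\alpha\le1$ and $\varepsilon>0$. A mechanism is *$(\alpha,\varepsilon)$-efficient* if every population has an equilibrium and every equilibrium satisfies $sw\ge\alpha\,sw^*-\varepsilon$.

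## IV. Stage III: Transaction Selection and Waiting Times

### A. Model of Miners' Selection

For FWT mechanisms, we keep the assumption of [1] that miners take transactions in decreasing order of fee-per-byte. Selecting a transaction of size $s$ and fee-per-byte $\rho$ changes a miner's expected payoff by a positive multiple of $s(\rho-C_s)$. Miners thus fill their blocks with transactions that have $\rho\ge C_s$. Choices below $C_s$ are never used, and we delete them.

### B. Waiting Time Analysis

For $x\in[0,B)$, let $r\in[0,1)$ solve $x=r+\dots+r^B$. Define

$$C(x)=\frac{r^{B+1}}{1-r},\qquad A(x)=\frac{C(x)}x=\frac{r^B}{1-r^B},\qquad w(x)=C'(x)=\frac1D-1,\tag{3}$$

where

$$D=(1-r)^2\sum_{j=1}^Bjr^{j-1}=1-(B+1)r^B+Br^{B+1}.$$

Set $C(B)=\infty$ and $X_{K+1}=0$. Let $d(a,b)$ be the average of $w$ over $[a,b]$, with $d(a,a)=w(a)$. The following lemma is standard; see [3].

**Lemma 1 (Waiting Times).** *Every inclusion rule satisfies $d_k\ge0$ and $\sum_kx_kd_k\ge C(x)$. Under highest-fee-first selection, $d_k=d(X_{k+1},X_k)$ and $\sum_kx_kd_k=C(x)$.*

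The next lemma lets us treat all block sizes at once.

**Lemma 2 (Log-Convexity).** *For every $B$, the function $w$ is an increasing bijection from $[0,B)$ to $[0,\infty)$. Let $S=w^{-1}$. Then $f=S'$ is positive, nonincreasing, and log-convex on $(0,\infty)$. In particular, $w$ is convex.*

For a single-type population with $v\ge0$, the optimal load is $S(v)$ and the optimal welfare is

$$\phi(v)=\max_x\{vx-C(x)\}=\int_0^v(v-t)f(t)\,dt.$$

Running at load $x$ instead loses

$$G(v,x)=\phi(v)-vx+C(x)=\int_v^{w(x)}(t-v)f(t)\,dt.\tag{4}$$

## V. Stage II: Users' Equilibria under a Fee Menu

All users rank the choices by the full price $p_k+d_k$. This reduces an arbitrary population to one number.

**Definition 3 (Clearing Pair).** A price $c$ and a rate vector $\boldsymbol x$ with $x<B$ form a *clearing pair* if $p_k+d_k\ge c$ for all $k$, with equality whenever $x_k>0$.

**Proposition 1 (Users' Equilibria).** *Under a fee menu with positive charges, every population has an equilibrium. The rates of any equilibrium form a clearing pair with some $c\in[0,V]$ for which*

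$$sw=\Sigma+cx-C(x),\qquad sw^*\le\Sigma+\phi(c),\qquad\text{where }\ \Sigma=\int(v_n-c)^+dn.\tag{5}$$

Equilibria need not be unique. By (5), we control all of them if we bound $G(c,x)$ at every clearing pair.

## VI. Stage I: Optimal Mechanism of the Protocol Designer

### A. The Design Problem

Given $(\alpha,\varepsilon)$, the designer seeks an $(\alpha,\varepsilon)$-efficient mechanism with as few choices as possible. We allow the empty menu.

The target for a single-type population is $\psi(v)=\alpha\phi(v)-\varepsilon$. Let $U(v)$ be the largest load that meets it. Thus $U(v)$ is the unique $x\in(S(v),B)$ with $vx-C(x)=\psi(v)$. Define the *step map*

$$T(v)=\frac{\psi(v)^+}{U(v)}=\big(v-A(U(v))\big)^+.\tag{6}$$

**Lemma 3 (Step Map).** *The map $T$ is continuous and nondecreasing on $[0,\infty)$, and $A(U(v))\ge\varepsilon/B$.*

The iterates $T^j(V)$ therefore reach zero after finitely many steps. Let

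$$K^*(\alpha,\varepsilon)=\#\{j\ge1:T^j(V)>0\}.$$

### B. Optimal Solution

**Theorem 1 (Lower Bound).** *Suppose that, under a $K$-choice mechanism, each single-type population with $v\in(0,V]$ has at least one equilibrium with $sw\ge\alpha\,sw^*-\varepsilon$. Then $K\ge K^*(\alpha,\varepsilon)$.*

The reason is that identical users keep no surplus, so all welfare must be collected through the charges. The load cannot exceed $U(v)$, and nobody pays more than $v$. Some charge must therefore lie in $[T(v),v]$, however blocks are filled. The same reasoning shows why $\varepsilon>0$ is needed: if $v$ is below every positive charge, then $sw\le0<\phi(v)$.

**Theorem 2 (Optimal Menu).** *Let $K=K^*(\alpha,\varepsilon)$. The fee menu*

$$\rho_k=MC_s+\frac{\gamma}{\mu\bar s}\,T^{K+1-k}(V),\qquad k=1,\dots,K,\tag{7}$$

*is $(\alpha,\varepsilon)$-efficient. Each of its fees exceeds the total storage cost per byte $MC_s$.*

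The difficulty is that even identical users spread over several choices, in patterns that change with the price $c$. Lemma 2 shows that the overload caused by choice $k$ is most costly just as choice $k+1$ becomes affordable. The map $T$ makes the target tight at exactly these prices.

**Corollary 1.** *The minimum number of choices of an $(\alpha,\varepsilon)$-efficient mechanism is exactly $K^*(\alpha,\varepsilon)$. It does not change if we forbid taxes, impose highest-fee-first selection, and require every fee to cover the total storage cost.*

### C. Size of the Optimal Menu

Take $\alpha=1$. Let $\varepsilon_K=\inf\{\varepsilon:K^*(1,\varepsilon)\le K\}$ be the optimal worst-case loss with at most $K$ choices.

**Theorem 3 (Number of Choices).**

*(a) Let $\delta=\varepsilon/B$ and $\ell=\max\{0,\ln(1/\delta)\}$. For all $B\ge1$, $V\ge7$, and $\varepsilon>0$, with absolute constants,*

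$$K^*(1,\varepsilon)+1=\Theta\Big(1+\frac V{\sqrt V+\delta}+\ell\min\{B,\ell\}\Big).$$

*(b) For fixed $B\ge1$ and $V>0$, as $\varepsilon\to0$,*

$$K^*(1,\varepsilon)=\frac{\ln(1/\varepsilon)}{(1+1/B)\ln(1+1/B)}+O(1).$$

*Hence $\varepsilon_K=\Theta\big((1+1/B)^{-(1+1/B)K}\big)$, which is $\Theta(4^{-K})$ for $B=1$.*

Part (a) reveals two regimes. While $K$ is well below $\sqrt V$, the loss falls only as $BV/K$. Beyond order $\sqrt V$, a loss of $\delta$ per unit of block capacity takes only $O(\ln^2(1/\delta))$ more choices, however large the blocks are.

The case $B=1$ explains the fast rate. With $y_k=1/(1-X_k)$, a used choice satisfies

$$\ln y_k=\ln(1+c-p_k)-\ln y_{k+1}.$$

Each used choice thus reflects $\ln y$ about $\frac12\ln(1+c-p_k)$. As the charges shrink, these reflection points approach the efficient value $\frac12\ln(1+c)$. Cheap choices correct the error left by expensive ones, much as in bisection.

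### D. Robustness of the Bounds

The rate $4^{-K}$ is not caused by a few exceptional utilities.

**Proposition 2 (Known Prior).** *Let $B=1$. Draw a single-type population so that $\ln(1+v)$ has a density on $(0,\infty)$ bounded by $L\ge1$. For any FWT mechanism with $K$ choices, with probability at least $1/2$, every equilibrium loses more than $4^{-K-4}/L^2$.*

Now consider $N$ users, each with normalized rate cap $B/N$, who account for their own effect on the waits. We allow asymmetric and mixed Nash equilibria, and replace the integral in (2) by a sum.

**Theorem 4 (Finitely Many Users).** *Fix $B$, $V$, $\alpha$, and $0<\varepsilon<\varepsilon'$. For all sufficiently large $N$:*

*(a) Under the menu (7), every population has a mixed equilibrium, and every mixed equilibrium satisfies $\mathbb E[sw]\ge\alpha\,sw^*-\varepsilon'$.*

*(b) Consider an FWT mechanism, possibly depending on $N$. If each single-type population with $v\in(0,V]$ has a mixed equilibrium with $\mathbb E[sw]\ge\alpha\,sw^*-\varepsilon$, then the mechanism has at least $K^*(\alpha,\varepsilon')$ choices.*

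## VII. Performance Evaluations

For $B=1$ and $\alpha=1$, we have $\phi(v)=(\sqrt{1+v}-1)^2$ and $T(v)=(1+v-y)^+$, where $y$ is the larger root of

$$y+\frac{1+v}y=2\sqrt{1+v}+\varepsilon.$$

For $\varepsilon<\phi(V)$, inequality (12) of the Appendix becomes

$$K^*(1,\varepsilon)\le\Big\lceil2\sqrt{\phi(V)}-2\sqrt\varepsilon+\ln\frac{\phi(V)}\varepsilon\Big\rceil.$$

We use the Ethereum-based values of [1]: $\mu=15$, $M\bar sC_s=7.5\times10^{-4}$, $\gamma=5\times10^{-5}$, and $R_{\max}=3\times10^{-3}$. They give $V=674$ and $\phi(V)\approx624$. The first two entries below are rounded solutions of $\phi(T^K(V))=\varepsilon$. The others follow from the bound above.

| $K$ | 1 | 2 | 55 | 64 | 71 |
|---|---|---|---|---|---|
| $\varepsilon_K$ | $\approx295$ | $\approx186.5$ | $\le1$ | $\le10^{-3}$ | $\le10^{-6}$ |

**Observation 1.** With these parameters and unknown utilities, the best two-choice mechanism has a worst-case loss of about 30% of the largest attainable welfare $\phi(V)$. A tax-free menu with at most 55 choices keeps the loss below 0.2% of $\phi(V)$.

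## VIII. Conclusion

We found the exact tradeoff between the number of fixed charges and worst-case welfare for equally impatient, price-taking users with bounded unknown utilities. A plain fee menu above the storage cost is optimal, and waiting taxes cannot improve its worst-case guarantee.

The lower bound does not cover charges that adapt to traffic, rules that treat identical users differently, or the discarding of transactions at finite cost. The optimal menu for users who also differ in impatience remains open.

## Appendix

### A. Proof of Lemma 1

Suppose every block is filled as far as possible. The pool size is then a Markov chain with cut equations $x\pi_j=\pi_{j+1}+\dots+\pi_{j+B}$, which are solved by $\pi_j=(1-r)r^j$. By Little's law, the total excess wait per unit time is $r/(1-r)-x=C(x)$. It is infinite for $x=B$. The formula for $w$ follows from $dx/dr=D/(1-r)^2$.

Any other rule leaves a pool at least as large on every sample path. Also, no transaction is included before the next block. This gives the two inequalities.

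Under highest-fee-first selection, choices $k,\dots,K$ form a pool of the above kind by themselves. Hence $x_kd_k=C(X_k)-C(X_{k+1})$. The wait at an unused choice is the limit as $x_k\to0$. ∎

### B. Proof of Lemma 2

Let $\beta=B(B+1)$. Since $dD/dr=-\beta r^{B-1}(1-r)$, the function $D$ decreases from 1 to 0. So $v=1/D-1$ increases from 0 to $\infty$, and

$$f=\frac{dx/dr}{dv/dr}=\frac{D^3}{\beta r^{B-1}(1-r)^3}>0.$$

Put $E=B-1-(B+2)r$ and $Q=D/(\beta r^B(1-r)^2)$. Differentiating gives

$$h:=-\frac{d\ln f}{dv}=D(3+QE),$$

$$\frac{dh}{dr}=\frac{dD}{dr}\Big(3+2QE+Q^2\big[E(E+1)+(B+2)r(1-r)\big]\Big).$$

Since $E+3=(B+2)(1-r)$ and $E+3r=(B-1)(1-r)$, three times the large parenthesis equals

$$(3+QE)^2+Q^2E^2+Q^2(B-1)(B+2)(1-r)^2\ \ge\ 0.$$

Thus $h$ is nonincreasing, which means that $f$ is log-convex. As $r\to1$, we have $D\to0$ and $Q\to1/2$, so $h\to0$. Hence $h\ge0$, and $f$ is nonincreasing. ∎

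We record one consequence of the convexity of $w$:

$$0<A'(x)=\frac1{x^2}\int_0^xt\,w'(t)\,dt\le\frac{w'(x)}2\qquad(x>0).\tag{8}$$

### C. Proof of Proposition 1

The function $d(a,b)$ is continuous, and it increases strictly in $b$ from $w(a)$ to $\infty$. Given $c$, the clearing conditions therefore determine $X_K,\dots,X_1$ in turn. If $p_k+w(X_{k+1})\ge c$, then $X_k=X_{k+1}$. Otherwise $X_k$ solves $d(X_{k+1},X_k)=c-p_k$. The resulting load $x(c)$ is continuous, and $x(0)=0$.

Let $c$ be the infimum of those $t\in[0,V]$ with $x(t)\ge|\{n:v_n>t\}|$, where $|\cdot|$ denotes mass. This set contains $V$. Taking one-sided limits gives

$$|\{n:v_n>c\}|\le x(c)\le|\{n:v_n\ge c\}|.$$

Give rate one to users above $c$ and rate zero to users below $c$, and let users at $c$ supply the remainder. Split each rate in proportion to $\boldsymbol x(c)$. This is an equilibrium.

Conversely, any equilibrium has $x<B$, since otherwise its cheapest used choice has an infinite wait. Take $c=\min\{V,\min_k(p_k+d_k)\}$. Then $(c,\boldsymbol x)$ is a clearing pair. Users above $c$ have rate one and users below $c$ have rate zero, which gives the formula for $sw$. Finally, any rates with load $x'$ yield welfare at most $\Sigma+cx'-C(x')\le\Sigma+\phi(c)$. ∎

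### D. Proof of Lemma 3

Since $w(U)>v$, the implicit function theorem shows that $U$ is continuous, with $U'=(U-\psi')/(w(U)-v)$. The map $T$ vanishes on the initial interval where $\psi\le0$.

Let $m=w-A$, which is increasing by (8). Where $\psi>0$, the identity $\psi=vU-C(U)$ gives

$$U\,(w(U)-v)\,T'=\psi'\,m(U)-\psi\ \ge\ \alpha S(v)\,m(S(v))-\psi=\alpha\phi(v)-\psi>0.$$

So $T$ is nondecreasing. Finally, $vU\ge\phi(v)$ gives $C(U)=vU-\psi\ge\varepsilon$. Since $U<B$, we get $A(U)\ge\varepsilon/B$. ∎

### E. Proof of Theorem 1

*Step 1: if $v\le V$ and $T(v)>0$, then some charge lies in $[T(v),v]$.*

Take an equilibrium with $sw\ge\psi(v)>0$. Lemma 1 gives $vx-C(x)\ge\psi(v)$, so $0<x\le U(v)<B$. Some users are therefore below their rate cap, and no choice offers a positive surplus. Every used choice then has zero surplus, that is, $p_k=v-d_k\le v$. By (2), $sw=\sum_kx_kp_k$. The largest used charge is thus at least $\psi(v)/U(v)=T(v)$.

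*Step 2: counting the charges.*

Let $u\le V$ with $T(u)>0$. Apply Step 1 as $v\uparrow u$. By continuity of $T$, the largest charge strictly below $u$ is at least $T(u)$.

Starting from $u_0=V$, we thus obtain charges $u_j\in[T(u_{j-1}),u_{j-1})$. Monotonicity gives $u_j\ge T^j(V)$, so the construction continues at least until $j=K^*$. These charges are distinct. ∎

### F. Proof of Theorem 2

The charges are $p_k=T^{K+1-k}(V)>0$, which proves the claim on storage. Put $p_{K+1}=V$. Then $p_k=T(p_{k+1})$ for $k\le K$, and $\psi(p_1)\le0$.

Let $e(c)=\phi(c)-\psi(c)=(1-\alpha)\phi(c)+\varepsilon$, which is nondecreasing. We claim that every clearing pair with $c\in[0,V]$ satisfies

$$G(c,x)\le e(c),\qquad\text{that is,}\qquad cx-C(x)\ge\alpha\phi(c)-\varepsilon.\tag{9}$$

The theorem then follows from Proposition 1 and $\Sigma\ge0$.

*Case 1: $x\le S(c)$.* If $c\le p_1$, then $\psi(c)\le0$, so $G(c,x)\le\phi(c)\le e(c)$. Otherwise put $s=c-p_1>0$. We have $w(x)\ge d_1\ge s$. Since $f$ is nonincreasing, (4) gives

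$$G(c,x)\le\int_0^{p_1}(p_1-t)f(s+t)\,dt\le\phi(p_1)\le e(p_1)\le e(c).$$

In the remaining cases $x>S(c)$. Let $k$ be the cheapest used choice and put $u=p_{k+1}$. Then $d(X_{k+1},x)=c-T(u)$.

*Case 2: $x>S(c)$ and $c\le u$.* By Lemma 3 and (6),

$$A(x)=d(0,x)\le c-T(u)\le c-T(c)\le A(U(c)).$$

So $x\le U(c)$, and (9) holds.

*Case 3: $x>S(c)$ and $c>u$.* Here $k<K$. Put $s=c-u$ and $b=w(U(u))$. The clearing condition for choice $k+1$ gives $w(X_{k+1})\ge d_{k+1}\ge s$, so $X_{k+1}\ge S(s)$.

By log-convexity, $f(s+t)/f(t)$ is nondecreasing in $t$. Chebyshev's integral inequality for the measure $f(t)\,dt$ on $(0,b)$ then yields

$$d\big(S(s),S(s+b)\big)=s+\frac{\int_0^btf(s+t)\,dt}{\int_0^bf(s+t)\,dt}\ \ge\ s+\frac{\int_0^btf(t)\,dt}{\int_0^bf(t)\,dt}=s+A(U(u)).$$

Since $T(u)>0$, the right side equals $c-T(u)=d(X_{k+1},x)$, which is at least $d(S(s),x)$. Hence $x\le S(s+b)$. By (4),

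$$G(c,x)\le\int_u^b(t-u)f(s+t)\,dt\le G(u,U(u))=e(u)\le e(c).\qquad∎$$

### G. Proof of Theorem 3

Write $v_j=T^j(V)$, $a(v)=A(S(v))$, $\kappa(v)=C(S(v))$, and $g(v)=A(U(v))$. Then $T(v)=(v-g(v))^+$, and the orbit $v_0,v_1,\dots$ has $K^*+1$ positive terms. By (8), $0<a'\le1/2$, so $a(v)\le v/2$.

*Step sizes.* Since $w^2=\int_0^x2ww'\le2w'C$, the function $\sqrt C$ is convex. Its tangent at $S=S(v)$ gives $v(U-S)\le2\sqrt{\kappa\,C(U)}-2\kappa$. Substituting into $C(U)=\kappa+v(U-S)+\varepsilon$ gives $\sqrt{C(U)}\le\sqrt\kappa+\sqrt\varepsilon$. As $U\ge S$,

$$a\le g\le a\big(1+\sqrt{\varepsilon/\kappa}\big)^2.\tag{10}$$

The polynomial $(1+r+\dots+r^{B-1})^2$ has coefficients $1,2,\dots,B,\dots,2,1$. Hence

$$D\le(1-r^B)^2\le2D,\qquad\text{that is,}\qquad(1+a)^2\le1+v\le2(1+a)^2.\tag{11}$$

*Comparison with an integral.* Let $J(u)=\int_u^Vdv/a(v)$, with $J(u)=0$ for $u\ge V$. By (10), each step between positive terms contributes at least 1 to this integral. Also, $\phi(v_j)>\varepsilon$ for $j<K^*$.

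If $\kappa(v_j)\ge25\varepsilon$, then $g(v_j)\le\frac32a(v_j)$. It follows that $v_{j+1}\ge v_j/4$ and $a(v_{j+1})\ge a(v_j)/4$, so this step contributes at most 6. Together,

$$\tfrac16J\big(\kappa^{-1}(25\varepsilon)\big)\le K^*\le\big\lceil J(\phi^{-1}(\varepsilon))\big\rceil.\tag{12}$$

*Part (a).* For $v\ge7$, (11) gives $\max\{1,\sqrt v/3\}\le a\le\sqrt v$. Thus $r^B\ge1/2$ and $S\ge B/2$. By (10) and Lemma 3,

$$\max\{\sqrt v/3,\ \delta\}\le g(v)\le2\sqrt v+4\delta.$$

Each step within $[7,V]$ lowers $v$ by at least $\delta$ and $\sqrt v$ by at least $1/6$. The number of terms in $[7,V]$ therefore lies between $\max\{1,(V-7)/(2\sqrt V+4\delta)\}$ and $1+\min\{V/\delta,6\sqrt V\}$. So it is $\Theta(1+V/(\sqrt V+\delta))$.

For $v\le7$, substitute $z=-B\ln r$. Here $D\ge1/8$, so $1\le(1-r^B)/D^2\le64$ and

$$\frac{|dv|}{a(v)}=(B+1)(1-e^{-z/B})\,\frac{1-r^B}{D^2}\,|dz|=\Theta(\min\{z,B\})\,|dz|.\tag{13}$$

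In this range, $v\le8(1-D)\le8(1+z)e^{-z}\le16e^{-z/2}$. Every positive term except the last has $Bv_j\ge\phi(v_j)>\varepsilon$. If such a term is below 7, it therefore has $z\le2\ell+6$. By (13), there are $O(1+\ell\min\{B,\ell\})$ positive terms below 7.

For the reverse bound, $z\ge1$ implies $v<7$. Moreover, $\kappa=e^{-z}/(e^{z/B}-1)\ge Be^{-2z}$. So $\kappa\ge25\varepsilon$ whenever $1\le z\le\ell/2-2$. For $\ell\ge12$, (12) and (13) give $K^*=\Omega(\ell\min\{B,\ell\})$. For $\ell<12$, this term is $O(1)$. Part (a) follows.

*Part (b).* Constants may now depend on $B$ and $V$. Expanding (3) at $r=0$ shows that, on $(0,V]$,

$$\frac{a(v)}v=\frac1{B+1}+O(v^{1/B}),\qquad\kappa(v)=\Theta(v^{1+1/B}),\qquad\phi(v)=\Theta(v^{1+1/B}).$$

The ratio $a(v)/v$ is positive and continuous, with a positive limit at zero. Hence $T(v)\le\theta v$ for some $\theta<1$ independent of $\varepsilon$.

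Let $i$ be the first index with $\kappa(v_i)<25\varepsilon$. For small $\varepsilon$ we have $i\ge1$. For $j<i$, the ratio $v_{j+1}/v_j$ lies in $[1/4,\theta]$, and (10) gives

$$\frac{v_{j+1}}{v_j}=\frac B{B+1}+O\Big(v_j^{1/B}+\sqrt{\varepsilon/\kappa(v_j)}\Big).$$

We have $v_j\le\theta^jV$ and $v_j\ge\theta^{-(i-1-j)}v_{i-1}$. Both error terms are thus dominated by geometric series with bounded sums. Taking logarithms gives $\ln(V/v_i)=i\ln(1+1/B)+O(1)$.

Finally, both $v_i$ and $\phi^{-1}(\varepsilon)$ are $\Theta(\varepsilon^{B/(B+1)})$. The orbit therefore reaches zero in $O(1)$ further steps, which proves (b). ∎

### H. Proof of Proposition 2

Put $\varepsilon=4^{-K-4}/L^2$ and $\tau=\ln(1+v)$. For $B=1$ we have $1+d_k=y_ky_{k+1}$, where $y_k=1/(1-X_k)$.

Consider an equilibrium whose used choices are $k_1<\dots<k_m$, and let $b_i=1+v-p_{k_i}$. Since $x<1$, used choices have zero surplus, so $y_{k_i}y_{k_i+1}=b_i$. Unused choices leave $y$ unchanged. Therefore

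$$\xi:=\ln y_1-\frac\tau2=\sum_{i=1}^m(-1)^{i-1}\ln b_i-\frac\tau2.$$

The loss is $y_1+e^\tau/y_1-2e^{\tau/2}=2e^{\tau/2}(\cosh\xi-1)\ge\xi^2$. A loss of at most $\varepsilon$ thus forces $|\xi|\le\sqrt\varepsilon\le1/8$. If $m\ge1$, it also forces $b_1\le y_1^2\le\frac43(1+v)$.

Fix the set of used choices. The conditions $b_m>0$ and $b_1\le\frac43(1+v)$, which are void for $m=0$, define an interval of $\tau$. On this interval, the numbers $1/b_i$ increase with $i$, and

$$\frac{d\xi}{d\tau}=(1+v)\sum_{i=1}^m\frac{(-1)^{i-1}}{b_i}-\frac12.$$

This is at most $-1/2$ for even $m$, and at least $1/4$ for odd $m$. So $|\xi|\le\sqrt\varepsilon$ holds on a set of length at most $8\sqrt\varepsilon$. There are $2^K$ possible sets of used choices. The probability that some equilibrium loses at most $\varepsilon$ is therefore at most $2^{K+3}L\sqrt\varepsilon=1/2$. ∎

### I. Proof of Theorem 4

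A user's tax receipts do not depend on his own rates. We may thus take his payoff to be $u_n=\sum_k\lambda_{nk}(v_n-p_k-d_k)$.

*Existence.* Replace the cap by $tB/N$ with $t<1$. Strategy sets are then compact and payoffs are continuous, so a mixed equilibrium $\sigma^t$ exists by Glicksberg's theorem [12]. Let $\sigma$ be a weak limit along a sequence $t\uparrow1$.

The original payoffs are upper semicontinuous and bounded above. A deviation $\lambda'$ strictly below the cap has a payoff that is continuous in the others' rates. Hence

$$u_n(\sigma)\ge\limsup u_n(\sigma^t)\ge\lim u_n(\lambda',\sigma^t_{-n})=u_n(\lambda',\sigma_{-n}).$$

Waits increase with rates, so $u_n(t\lambda',\cdot)\ge t\,u_n(\lambda',\cdot)$. This extends the inequality to deviations at the cap. Thus $\sigma$ is an equilibrium.

*A common estimate.* Consider a mixed equilibrium whose expected rates $\bar{\boldsymbol x}$ satisfy $C(\bar x)\le BV$. Then $\bar x\le x_{\max}:=C^{-1}(BV)<B$. Let $\bar d_k$ be the waits at the rates $\bar{\boldsymbol x}$, and define

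$$c=\min_k(p_k+\bar d_k),\qquad Z=\sum_k\bar x_k(p_k+\bar d_k-c)\ge0,$$

$$\Sigma=\frac BN\sum_n(v_n-c)^+,\qquad\Pi=\sum_n\mathbb E[u_n]\ge0.$$

We claim that

$$\Big(1-\frac1N\Big)\Sigma-o(1)\ \le\ \Pi\ \le\ \sum_n(v_n-c)\,\mathbb E|\lambda_n|-Z,\tag{14}$$

where the $o(1)$ term depends only on $N$, $B$, and $V$.

The right inequality follows from Jensen's inequality, since $\mathbb E[C(x)]\ge C(\bar x)=\sum_k\bar x_k\bar d_k$.

For the left inequality, let user $n$ deviate to rate $(1-1/N)B/N$ at a choice $k$ that attains $c$. Then always $r^B\le x/B\le1-N^{-2}$, so (11) gives $d_k\le w(x)\le2N^4$. Each of $X_k$ and $X_{k+1}$ is a sum of $N$ independent variables in $[0,B/N]$. By Hoeffding's inequality [13], both lie within $B/N+N^{-1/3}$ of their equilibrium means, except with probability $4\exp(-2N^{1/3}/B^2)$. The function $d$ is uniformly continuous away from $B$, so $\mathbb E[d_k]\le\bar d_k+o(1)$. The user can also secure payoff zero. Summing over users proves (14).

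By definition, we also have

$$\mathbb E[sw]=\Pi+\sum_kp_k\bar x_k=\Pi+Z+c\bar x-C(\bar x).\tag{15}$$

*Part (a).* If $K^*=0$, then $\alpha\,sw^*\le\alpha\phi(V)\le\varepsilon$ and the claim is immediate. Otherwise the charges are positive, so $0\le\Pi\le BV-C(\bar x)$ and (14) applies.

If $\bar x>0$, then $0\le\Pi\le(V-c)\bar x$. If $\bar x=0$, then $c=p_1$. In both cases $c\in[0,V]$, and so $\Sigma\le BV$. The right side of (14) is at most $\Sigma-Z$, which gives $Z=o(1)$. Since $sw^*\le\Sigma+\phi(c)$, (14) and (15) yield

$$\mathbb E[sw]-\alpha\,sw^*\ge c\bar x-C(\bar x)-\alpha\phi(c)-o(1).$$

Suppose (a) fails along a sequence $N\to\infty$. Pass to a subsequence on which $(c,\bar{\boldsymbol x})$ converges. The limit has $Z=0$, so it is a clearing pair. By (9), the right side above has a limit of at least $-\varepsilon>-\varepsilon'$. This is a contradiction.

*Part (b).* Let $\tilde\psi$, $\tilde U$, and $\tilde T$ be defined with $\varepsilon'$ in place of $\varepsilon$. Take $v\le V$ with $\tilde\psi(v)>0$, and an equilibrium with $\mathbb E[sw]\ge\psi(v)$. Jensen's inequality gives $v\bar x-C(\bar x)\ge\psi(v)>\tilde\psi(v)$. Hence $C(\bar x)\le BV$ and $\bar x\le\tilde U(v)$. By (14),

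$$(1-1/N)\,B\,(v-c)^+-o(1)\le\Pi\le x_{\max}(v-c)^+.$$

Since $x_{\max}<B$, it follows that $\Pi=o(1)$, uniformly in $v$ and in the mechanism. For large $N$, (15) then gives $\sum_kp_k\bar x_k\ge\tilde\psi(v)$.

A choice with $p_k>v$ is almost surely unused. Indeed, dropping it removes a negative surplus and does not lengthen any other wait. Some charge therefore lies in $[\tilde T(v),v]$. Step 2 of the proof of Theorem 1 now gives $K\ge K^*(\alpha,\varepsilon')$. ∎
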